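\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\Pn}{P^{\otimes n}}
\newcommand{\pair}{\mathrm{pair}}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Multipartite Entanglement over\\ Noisy Quantum Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rates at which a sender can create arbitrary multipartite pure states with the non-communicating receivers of a quantum broadcast channel. The result holds for any number of receivers and every finite-dimensional channel satisfying a linear-algebraic condition that we call local determination. This covers all channels of full Kraus rank, hence almost all channels, as well as any channel followed by independent erasure or depolarizing noise of positive strength. For these channels it is optimal to generate EPR pairs with each receiver and teleport, so the capacity region is given by a regularized coherent information formula. Outside the region the fidelity decays exponentially, even if a sublinear number of additional bits or qubits may be exchanged. It follows that the advantage of coherent superposition coding, found by Yard, Hayden and Devetak for GHZ generation over isometric channels, is lost under arbitrarily weak noise of this kind. The GHZ capacity is thus discontinuous, and no supremum of continuous functions equals it on all channels. We also find the GHZ capacity of dephased copying channels, and show that a lossy beam splitter cannot produce even one GHZ state with fidelity approaching one without communication by the receivers.
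\end{abstract}

\IEEEPARstart{O}{ver} a classical broadcast channel $p(y,z|x)$, a message wanted by both receivers can be sent at rate $\max_{p(x)}\min\{I(X;Y),I(X;Z)\}$ \cite{cover}. This can be twice the rate of treating the two copies as independent messages. The saving is also stable, since the rate depends continuously on the channel. Agreement extracted from a source behaves differently. G\'acs and K\"orner \cite{gk} showed that two observers who cannot communicate obtain common randomness from a memoryless source only at the entropy of an exactly shared function of their observations. Witsenhausen \cite{wits} showed that if there is no such function, they cannot agree reliably on even one unbiased bit.

The coherent counterpart of a common bit is a GHZ state $(\ket{000}+\ket{111})/\sqrt2$, shared by the sender Alice and the receivers Bob and Charlie. Yard, Hayden and Devetak \cite[Theorem 5]{yhd} proved that over an \emph{isometric} channel $A'\to BC$, a common message can be made coherent at no cost. GHZ states are then generated at the rate
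\begin{equation}\label{eq:yhd}
\min\{I(T;B),I(T;C)\}
\end{equation}
for any input ensemble with classical label $T$, and the regularization of this rate is optimal. In their code the receivers identify the message and then undo a message-dependent permutation of their outputs. An environment cannot be made to take part in this step, and their theorem does not cover noisy channels.

For an arbitrary channel there is a fallback. Alice generates EPR pairs with each receiver, as in \cite[Theorem 8]{yhd}, and teleports the shares of a GHZ state. Her classical messages can be eliminated, so the rate
\begin{equation}\label{eq:fallback}
\sup_{n}\frac1n\sup_{\psi^{A_BA_CA'^n}}\min\{I(A_B\,\rangle B^n),I(A_C\,\rangle C^n)\}
\end{equation}
is achievable. This is the analog of sending independent messages, and it can be far worse than (\ref{eq:yhd}). For the copying isometry $\ket{x}\mapsto\ket{x}\ket{x}$ on a qubit, (\ref{eq:yhd}) reaches one while (\ref{eq:fallback}) is zero.

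We prove that for almost every channel the fallback is optimal. In Section~\ref{sec:channels} we define \emph{locally determined} channels and show that they include every channel of full Kraus rank. In Section~\ref{sec:region} we find the capacity region of each such finite-dimensional channel, for any number of receivers and any finite list of pure target states. The region depends on the targets only through the entropies of the individual receivers' shares, and it satisfies an exponential strong converse. For every finite-dimensional channel with two receivers, locally determined or not, (\ref{eq:fallback}) is the largest GHZ rate that survives all small perturbations. In Section~\ref{sec:special} we treat dephased copying channels and lossy beam splitters. We do not determine the exact capacity of every channel outside the locally determined class.

Much of the work on multipartite entanglement allows the receivers free classical communication. This includes GHZ distillation from pure states \cite{svw,sw}, bounds for networks \cite{ba,irt}, and distribution from a central source over independent links \cite{ccglc}. Pereg, Deppe and Boche \cite{pdb} studied the transmission of messages to receivers with a limited conferencing link. For the unassisted problem, the closest results we know are those of \cite{yhd} recalled above. The discontinuity found here contrasts with the continuity of the classical, private and quantum capacities of point-to-point channels \cite{ls}.

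Our converse rests on an identity (Lemma~\ref{lem:two}) showing that decoders which produce an entangled pure state can also serve for independent transmissions. Two earlier ideas enter its use. The first is that an angle between subspaces does not shrink under tensor powers. This is the mechanism behind Witsenhausen's theorem and its extension to quantum states by Beigi \cite{beigi}. Here it must handle inputs that are arbitrarily entangled across channel uses. The second is the low-degree approximation of the projector onto the range of an isometric extension. Beigi and Tomamichel \cite{bt} used it to prove the exponential strong converse for a single receiver; see also \cite{ct}.

\section{Preliminaries}
\subsection{Systems and states}
Hilbert spaces are finite dimensional except in Theorem~\ref{theo:boson}. We write $|A|$ for the dimension of $A$, use superscripts for marginals, and write $\phi$ for the projector onto a unit vector $\ket\phi$. Kets and identity factors are omitted when no confusion can result. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The fidelity of a state $\omega$ with $\ket\phi$ is $\bra\phi\omega\ket\phi$.

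\subsection{Quantum channels}\label{sec:channels}
A broadcast channel with $k\geq2$ receivers is a completely positive trace-preserving map $\CN^{A'\to B_1\cdots B_k}$. Fix an isometry $U\colon A'\to B_1\cdots B_kE$ with $\CN(\rho)=\tr_E U\rho U^\dagger$. Let $S$ be its range and $P=UU^\dagger$ the projector onto $S$.

We will often single out a receiver $j$ and call him Bob. We then write $B=B_j$, and write $C$ for all the other outputs together. Let $P_B$ project onto the support of $\tr_CP$, and $P_C$ onto the support of $\tr_BP$. Thus $P_B$ acts on $BE$ and $P_C$ acts on $CE$. As operators on $BCE$, their ranges are
\begin{align*}
\ran P_B&=\spn\{Ys: s\in S,\ Y\text{ an operator on }C\},\\
\ran P_C&=\spn\{Ys: s\in S,\ Y\text{ an operator on }B\}.
\end{align*}
Both contain $S$. We say that $\CN$ is \emph{locally determined at $j$} if
\begin{equation}\label{eq:ld}
\ran P_B\cap\ran P_C=S.
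\end{equation}
This does not depend on the choice of $U$. It has the form of the intersection property of parent Hamiltonians \cite{fnw}, for the chain $B$--$E$--$C$. We call $\CN$ \emph{locally determined} if (\ref{eq:ld}) holds at every receiver with at most one exception, and we number the receivers so that it holds at $1,\dots,k-1$.

Put $T=P_CP_B-P$ and $c_j=\|T\|$. Then $PT=TP=0$ and $T=P_CP_B(1-P)$. A unit vector whose norm is preserved by $T$ must be orthogonal to $S$ and lie in both ranges. Hence (\ref{eq:ld}) implies $c_j<1$. For $n$ uses of the channel,
\begin{equation}\label{eq:expand}
(P_CP_B)^{\ox n}=\sum_{I\subseteq\{1,\dots,n\}}T^{\ox I}\ox P^{\ox I^c}.
\end{equation}
The term indexed by $I$ has norm at most $c_j^{|I|}$ and acts within the range of $(1-P)^{\ox I}\ox P^{\ox I^c}$. These ranges are mutually orthogonal, so (\ref{eq:expand}) is block diagonal.

Condition (\ref{eq:ld}) holds whenever Bob's output alone is lost with some positive probability.

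\begin{prop}\label{prop:generic}
Suppose there are $\ep>0$ and a unit vector $\ket0^{B_j}$ such that
\[\CN-\ep\,\proj0^{B_j}\ox\tr_{B_j}\CN\]
is completely positive. Then $\CN$ is locally determined at $j$. This applies at every $j$ if $\CN$ has full Kraus rank. It applies at $j$ if $\CN$ is any channel followed by erasure or depolarization of $B_j$ with positive probability.
\end{prop}

\noindent\emph{Proof.}
Write $U=\sum_eK_e\ox\ket e^E$, and let $\{\ket b\}$ be an orthonormal basis of $B$. The map $\proj0\ox\tr_B\CN$ has Kraus operators $\ket0\bra bK_e$. By hypothesis its Choi matrix is supported within that of $\CN$, so these operators lie in $\spn\{K_e\}$. Thus there are operators $X_b$ on $E$ with
\[\ket0\bra b\,v=X_bv\quad\text{for all }v\in S.\]
Operators on $C$ preserve these relations, so they hold on $\ran P_B$. Therefore $\Lambda=\sum_b\ket b\bra0\ox X_b$ fixes every vector of $\ran P_B$. On the other hand, for $s\in S$ and $Y$ acting on $B$,
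\[\Lambda Ys=\sum_b\ket b\bra0Y\ket0\bra b\,s=\bra0Y\ket0\,s.\]
So $\Lambda$ maps $\ran P_C$ into $S$, which proves (\ref{eq:ld}).

A Choi matrix of full rank dominates a positive multiple of any other Choi matrix. If instead $B_j$ is replaced by a fixed state $\omega$ with positive probability, take $\ket0$ to be an eigenvector of $\omega$ with nonzero eigenvalue. \qed

\vspace{.05in}
For fixed dimensions, the channels of full Kraus rank form an open dense set of full measure.

\subsection{Entropy and information quantities}
Logarithms are base two, $H$ is the von Neumann entropy and $h$ is the binary entropy. The coherent information is $I(A\,\rangle B)=-H(A|B)=H(B)-H(AB)$. It is nonpositive on separable states. For a pure state on $ABW$ it equals $H(A|W)$. By operator monotonicity of the logarithm and nonnegativity of relative entropy,
\begin{equation}\label{eq:dom}
\rho^{AW}\leq2^{-r}\,1^A\ox\tau^W,\ \ \tr\tau\leq1\ \Longrightarrow\ H(A|W)_\rho\geq r.
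\end{equation}
We also use Winter's form of the Alicki--Fannes inequality \cite{winter}: if $\frac12\|\rho-\omega\|_1\leq\ep\leq1$, then
\begin{equation}\label{eq:afw}
|H(A|W)_\rho-H(A|W)_\omega|\leq2\ep\log|A|+(1+\ep)h\big(\tfrac{\ep}{1+\ep}\big).
\end{equation}

\section{Pure-state region $\CR(\CN)$ for quantum channels}\label{sec:region}
Alice and the receivers wish to create a pure \emph{target} state $\ket\phi^{L_0L_1\cdots L_k}$, where Alice holds $L_0$ and receiver $j$ holds $L_j$. Any of these systems may be trivial. A \emph{code} of blocklength $n$ consists of an input state $\psi^{L_0A'^n}$ and decoding channels $\CD_j^{B_j^n\to L_j}$. Its fidelity is
\[\bra\phi(\CD_1\ox\cdots\ox\CD_k)\big(\CN^{\ox n}(\psi)\big)\ket\phi,\]
and $F_n(\phi)$ denotes the supremum over codes. By linearity, pure inputs suffice. Since Alice can apply or undo an isometry on $L_0$, the number $F_n(\phi)$ depends only on the receivers' marginal $\sigma=\phi^{L_1\cdots L_k}$. We therefore also write it as $F_n(\sigma)$, and we put $\sigma_j=\phi^{L_j}$. In particular, $F_n(\sigma_1\ox\cdots\ox\sigma_k)$ refers to creating $k$ independent bipartite pure states, one between Alice and each receiver.

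An \emph{assisted protocol with budget $b$} may interleave the $n$ channel uses with local operations and messages, on a fixed schedule. The parties start without entanglement. Shared randomness and classical messages from Alice are free. The bits sent by receivers, together with the qubits sent by anyone outside the channel, number at most $b$.

Fix targets $\phi_1,\dots,\phi_s$. Nonnegative rates $(R_1,\dots,R_s)$ are \emph{achievable} if $F_n(\phi^{(n)})\to1$, where
\[\phi^{(n)}=\bigotimes_{a=1}^s\phi_a^{\ox\lfloor nR_a\rfloor}.\]
The capacity region $\CR(\CN)$ is the closure of the set of achievable rates. We describe it through the \emph{pairwise region} $\CE(\CN)$. This is the closure of the set of nonnegative $(Q_1,\dots,Q_k)$ for which there are $n$ and a pure state $\psi^{A_1\cdots A_kA'^n}$ with
\begin{equation}\label{eq:pairwise}
Q_j\leq\max\Big\{0,\ \frac1nI(A_j\,\rangle B_j^n)_{\CN^{\ox n}(\psi)}\Big\}\quad\text{for all }j.
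\end{equation}

\begin{theo}\label{theo:main}
Let $\CN$ be a finite-dimensional, locally determined broadcast channel, and let $\phi_1,\dots,\phi_s$ be pure targets. Given nonnegative rates $R_1,\dots,R_s$, put
\[Q_j=\sum_{a=1}^sR_aH(L_j)_{\phi_a}.\]
Then $(R_1,\dots,R_s)\in\CR(\CN)$ if and only if $(Q_1,\dots,Q_k)\in\CE(\CN)$. If this condition fails, there is $\delta>0$ such that for all large $n$, every assisted protocol with budget $\delta n$ has fidelity at most $2^{-\delta n}$ with $\phi^{(n)}$.
\end{theo}

For example, take the scenario of \cite{yhd}, in which GHZ states are generated at rate $R_1$ together with Alice--Bob EPR pairs at rate $R_2$. For a locally determined channel the capacity region is given by $(R_1+R_2,R_1)\in\CE(\CN)$. An EPR pair between Bob and Charlie costs exactly as much as a GHZ state. Both cost as much as two EPR pairs, one from Alice to each receiver.

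The reduction to bipartite targets also holds at every finite blocklength, with a constant that depends on neither the blocklength nor the target.

\begin{theo}\label{theo:oneshot}
Let $\CN$ be finite dimensional and locally determined, and let $c=\max_{j<k}c_j<1$. For every $n$ and every $\sigma^{L_1\cdots L_k}$,
\[1-F_n(\sigma_1\ox\cdots\ox\sigma_k)\leq\Big(\frac{30}{1-c}\Big)^{k-1}\big(1-F_n(\sigma)\big).\]
\end{theo}

Our third theorem concerns arbitrary channels. Fix one target $\phi$, put $H_j=H(L_j)_\phi$, and suppose that some $H_j$ is positive. Let $R_\phi(\CN)$ be the supremum of its achievable rates, and let
\[R^\pair_\phi(\CN)=\sup\{R:(RH_1,\dots,RH_k)\in\CE(\CN)\}.\]
For two receivers and the GHZ target, $R^\pair_\phi$ is (\ref{eq:fallback}). For general $k$, GHZ will mean the state $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$ of all $k+1$ parties.

\begin{theo}\label{theo:robust}
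On channels of any fixed finite dimensions, $R_\phi^\pair$ is continuous, and for every $\CN$,
\[\liminf_{\CM\to\CN}R_\phi(\CM)=R^\pair_\phi(\CN).\]
Thus $R_\phi^\pair$ is the largest lower semicontinuous lower bound on $R_\phi$. For every $k\geq2$, the function $R_\GHZ$ is not lower semicontinuous, already when the input and outputs are qubits. Hence it is not a supremum of continuous functions of the channel.
\end{theo}

The usual capacity formulas are suprema, over blocklengths and inputs, of continuous expressions in output entropies. Theorem~\ref{theo:robust} shows that no formula of this kind extends (\ref{eq:yhd}) to all broadcast channels, even as an achievable rate.

\subsection{Pure-state coding theorem}
The direct part holds for every channel and follows the argument of \cite[Theorem 8]{yhd}. It uses the following result.

\begin{prop}[Hashing inequality \cite{dw}]\label{prop:hash}
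From many copies of $\rho^{AB}$, local operations and classical communication from $A$ to $B$ produce EPR pairs with fidelity tending to one at any nonnegative rate below $I(A\,\rangle B)_\rho$.
\end{prop}

The next lemma combines the standard removal of forward communication \cite{bkn} with guessing the remaining messages.

\begin{lem}\label{lem:guess}
An assisted protocol with budget $b$ has fidelity at most $4^bF_n(\phi)$ with $\phi$.
\end{lem}

\noindent\emph{Proof.}
Replace each of the counted messages by the channel that discards its input and prepares a maximally mixed bit or qubit. Four times this channel dominates the original noiseless link in the completely positive order. So the output of the original protocol is at most $4^b$ times the output of the new one.

In the new protocol Alice receives nothing, and the receivers hear only from her. She can therefore perform all her operations first, and they can postpone theirs to the end. Conditioned on the shared randomness and on her messages, the protocol is a code. Its fidelity is an average of fidelities of codes. \qed

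\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{theo:main}} (Coding theorem).
Let $(Q_j)\in\CE(\CN)$ and $0<\nu<1$. Choose $\ell$ and $\psi^{A_1\cdots A_kA'^\ell}$ such that $I(A_j\,\rangle B_j^\ell)>\nu\ell Q_j$ whenever $Q_j>0$. Alice sends $\lfloor n/\ell\rfloor$ copies of $\psi$ through the channel and applies Proposition~\ref{prop:hash} with each such receiver. These protocols act on disjoint systems and have pure targets, so their joint error is at most the sum of their errors.

Alice prepares $\bigotimes_a\phi_a^{\ox\lfloor n\nu R_a\rfloor}$ locally, compresses the $j$th share to $n\nu Q_j+o(n)$ qubits with vanishing error, and teleports it. If $Q_j=0$, that share is pure and the receiver prepares it himself. The protocol has budget zero, so Lemma~\ref{lem:guess} shows that $(\nu R_a)$ is achievable. Now let $\nu\to1$. \qed

\subsection{Splitting the target}\label{sec:split}
Fix a receiver $j<k$ and use the notation $B,C$ of Section~\ref{sec:channels}. Write the target as $\ket\phi^{L_0L_BL_C}$, with marginals $\sigma_B$ and $\sigma_C$. Given decoders, let $V_B\colon B^n\to L_BJ_B$ be an isometric extension of Bob's decoder. Let $V_C\colon C^n\to L_CJ_C$ be the tensor product of isometric extensions of the others.

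Give Alice systems $A_B\cong L_0L_C$ and $A_C\cong L_0L_B$, and let $\ket{\chi_B}^{A_BL_B}$ and $\ket{\chi_C}^{A_CL_C}$ be two copies of $\ket\phi$. In the first copy Alice holds everything except $L_B$, and in the second she holds everything except $L_C$. Their product purifies $\sigma_B\ox\sigma_C$. Define the contractions
\begin{align*}
Z_B&\colon J_B\to A_BB^n,& Z_B\theta&=V_B^\dagger(\ket{\chi_B}\ox\theta),\\
Z_C&\colon J_C\to A_CC^n,& Z_C\theta&=V_C^\dagger(\ket{\chi_C}\ox\theta).
\end{align*}
We call $G_B=Z_BZ_B^\dagger$ and $G_C=Z_CZ_C^\dagger$ the \emph{tests} of the decoders. They lie between $0$ and $1$ and act on disjoint systems. An input $\ket\psi^{A_BA_CA'^n}$ yields $\chi_B\ox\chi_C$ with fidelity $\bra zG_BG_C\ket z$, where $\ket z=U^{\ox n}\ket\psi$. Every unit vector in the range of $\Pn$ arises as such a $z$. Hence, for all decoders,
\begin{equation}\label{eq:tests}
\big\|(G_BG_C)^{1/2}\Pn\big\|^2\leq F_n(\sigma_B\ox\sigma_C).
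\end{equation}

Suppose a code creates $\phi$ perfectly. One way to obtain $\chi_B\ox\chi_C$ is to hand Bob's decoded share to Alice and give him a share of a fresh copy. Another is to do this for the other receivers. The first operation leaves $C^nE^n$ untouched and the second leaves $B^nE^n$ untouched. Their common result satisfies both support constraints in (\ref{eq:ld}), so Alice could have produced it from the input. The next lemma gives the form of this observation that holds at any fidelity.

\begin{lem}[Two-copy identity]\label{lem:two}
Consider a code for $\phi$ with a pure input and fidelity $F$. There are unit vectors $x'$ on $A_CJ_BC^nE^n$ and $y'$ on $A_BJ_CB^nE^n$ such that $x=Z_Bx'$ and $y=Z_Cy'$ satisfy
\[P_C^{\ox n}x=x,\qquad P_B^{\ox n}y=y,\qquad\langle x|y\rangle=F.\]
In particular,
\begin{equation}\label{eq:key}
F\leq\big\|G_B^{1/2}(P_CP_B)^{\ox n}G_C^{1/2}\big\|.
\end{equation}
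\end{lem}

\noindent\emph{Proof.}
Let $\ket\Psi=U^{\ox n}\ket\psi$ be the output on $L_0B^nC^nE^n$. The vector
\[\theta=\bra\phi(V_B\ox V_C)\ket\Psi\]
on $J_BJ_CE^n$ has $\|\theta\|^2=F$. Let $x'$ be $V_B\Psi$ with $L_0L_B$ renamed $A_C$. Let $y'$ be $V_C\Psi$ with $L_0L_C$ renamed $A_B$.

The projector $P_C^{\ox n}$ fixes $\Psi$ and acts only on $C^nE^n$. These systems are not touched in passing from $\Psi$ to $x$, so it fixes $x$. Likewise $P_B^{\ox n}$ fixes $y$. By the definitions, $Z_C^\dagger x'=\theta=Z_B^\dagger y'$. Since $Z_B^\dagger$ and $Z_C$ involve disjoint systems,
\[\langle x|y\rangle=\bra{x'}Z_B^\dagger\ox Z_C\ket{y'}=\langle Z_C^\dagger x'|Z_B^\dagger y'\rangle=F.\]
Thus $F=\bra{x'}Z_B^\dagger(P_CP_B)^{\ox n}Z_C\ket{y'}$, and (\ref{eq:key}) follows from the polar decompositions of $Z_B$ and $Z_C$. \qed

\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{theo:oneshot}} (Splitting at finite blocklength).
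Take a code with a pure input and fidelity $1-\ep$, and let $x,y$ be given by Lemma~\ref{lem:two}. Their norms are at most one, so
\[\|x-y\|^2\leq2\ep,\qquad\|x\|^2,\|y\|^2\geq1-2\ep.\]
Also $\bra xG_B\ket x=\bra{x'}(Z_B^\dagger Z_B)^2\ket{x'}\geq\|x\|^4$, and similarly for $y$. This gives
\begin{equation}\label{eq:pass}
\bra x1-G_B\ket x\leq2\ep,\qquad\bra y1-G_C\ket y\leq2\ep.
\end{equation}

Put $x_\perp=(1-\Pn)x$ and $y_\perp=(1-\Pn)y$. We have $\langle x|y\rangle=\bra x(P_CP_B)^{\ox n}\ket y$. Subtracting the block $I=\emptyset$ of (\ref{eq:expand}) from both sides yields $|\langle x_\perp|y_\perp\rangle|\leq c\|x_\perp\|\|y_\perp\|$. Therefore
\[2\ep\geq\|x_\perp-y_\perp\|^2\geq(1-c)\big(\|x_\perp\|^2+\|y_\perp\|^2\big).\]
Let $t=\sqrt{2\ep/(1-c)}\geq\sqrt{2\ep}$ and $z=\Pn x$. Then
\[\|z-x\|\leq t,\quad\|z-y\|\leq2t,\quad1-2t^2\leq\|z\|^2\leq1.\]
By (\ref{eq:pass}) and the triangle inequality, $\|(1-G_B)^{1/2}z\|\leq2t$ and $\|(1-G_C)^{1/2}z\|\leq3t$. Since $G_BG_C\geq G_B+G_C-1$, inequality (\ref{eq:tests}) gives
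\[F_n(\sigma_B\ox\sigma_C)\geq\bra zG_BG_C\ket z\geq1-15t^2.\]
Taking the supremum over codes,
\begin{equation}\label{eq:step}
1-F_n(\sigma_B\ox\sigma_C)\leq\frac{30}{1-c}\big(1-F_n(\sigma)\big).
\end{equation}

Now set $\sigma^{(0)}=\sigma$ and
\begin{equation}\label{eq:chain}
\sigma^{(j)}=\sigma_1\ox\cdots\ox\sigma_j\ox\sigma^{L_{j+1}\cdots L_k}.
\end{equation}
Splitting $\sigma^{(j-1)}$ at receiver $j$ produces $\sigma^{(j)}$, and $\sigma^{(k-1)}$ is the full product. The theorem follows from $k-1$ applications of (\ref{eq:step}). \qed

\subsection{Converse theorems}
For the strong converse we must split the target when the fidelity is exponentially small. The vectors $x$ and $y$ are then no longer close, and we will have to modify the decoders. Call $O$ a \emph{product unitary} if it is a tensor product of unitaries on $B_1^n,\dots,B_k^n$ and $E^n$. The next lemma is proved in the Appendix. Part (a) is the low-degree approximation used in \cite{bt}.

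\begin{lem}\label{lem:approx}
Fix $\CN$. For every $\xi>0$ there is $\gamma>0$ such that the following hold for all large $n$.

(a) $\Pn$ is within $2^{-\gamma n}$ in operator norm of a sum $\sum_\alpha a_\alpha O_\alpha$.

(b) If $\CN$ is locally determined at $j$, then $(P_CP_B)^{\ox n}$ is within $2^{-\gamma n}$ of a sum $\sum_\alpha a_\alpha O_\alpha\Pn O'_\alpha$.

In each case the $O_\alpha$ and $O'_\alpha$ are product unitaries, and $\sum_\alpha|a_\alpha|\leq2^{\xi n}$.
\end{lem}

\begin{lem}[Splitting at small fidelity]\label{lem:small}
Let $\CN$ be locally determined at $j$. For every $\delta>0$ there is $\delta'>0$ such that for all large $n$, uniformly in $\sigma$,
\[F_n(\sigma_B\ox\sigma_C)\leq2^{-\delta n}\ \Longrightarrow\ F_n(\sigma)\leq2^{-\delta'n}.\]
\end{lem}

\noindent\emph{Proof.}
Conjugating $G_B$ or $G_C$ by a product unitary amounts to preceding the corresponding decoders by local unitaries. The result is again a test, and the two tests can be modified independently. Thus (\ref{eq:tests}) gives, for every product unitary $O$,
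\begin{align*}
\|G_C^{1/2}OG_B\Pn\|&=\|(O^\dagger G_CO)^{1/2}G_B\Pn\|\\
&\leq\|(G_B\,O^\dagger G_CO)^{1/2}\Pn\|\leq2^{-\delta n/2}.
\end{align*}
Here we used that the two tests commute and that $G_B\leq1$. Next,
\[\|G_B^{1/2}\Pn G_C^{1/2}\|^2\leq\|G_C^{1/2}\Pn G_B\Pn\|.\]
Apply Lemma~\ref{lem:approx}(a) with $\xi=\delta/4$ to the first projector on the right. The right side is then at most $2^{-\gamma n}+2^{-\delta n/4}$. So there is $\delta_1>0$, depending only on $\delta$ and $\CN$, such that
\begin{equation}\label{eq:cross}
\|G_B^{1/2}\Pn G_C^{1/2}\|\leq2^{-\delta_1n}
\end{equation}
for all large $n$ and all pairs of tests.

Applied to $O^\dagger G_BO$ and $O'G_CO'^\dagger$, inequality (\ref{eq:cross}) gives the same bound on $\|G_B^{1/2}O\Pn O'G_C^{1/2}\|$. Now insert Lemma~\ref{lem:approx}(b), with $\xi=\delta_1/2$ and corresponding constant $\gamma'$, into (\ref{eq:key}). We obtain
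\[F_n(\sigma)\leq2^{-\gamma'n}+2^{-\delta_1n/2}.\]
None of the constants depends on $\sigma$. \qed

\vspace{.05in}
It remains to treat product targets. The next lemma extends the single-receiver strong converse of \cite{bt,ct} to this setting. We need one input that has large coherent information to all the receivers at once.

\begin{lem}\label{lem:product}
Let $\CN$ be arbitrary, let $(Q_j)$ be a nonnegative vector outside $\CE(\CN)$, and let $\kappa<\infty$. There are $\xi,\delta>0$ such that for all large $n$,
\[F_n(\sigma_1\ox\cdots\ox\sigma_k)\leq2^{-\delta n}\]
whenever $|L_j|\leq2^{\kappa n}$ and $\|\sigma_j\|\leq2^{-n(Q_j-\xi)}$ for every $j$.
\end{lem}

\noindent\emph{Proof.}
As $\CE(\CN)$ is closed, we can choose $\xi>0$ so that the vector with entries $\max\{0,Q_j-5\xi\}$ lies outside it. Take $\gamma$ and $\sum_\alpha a_\alpha O_\alpha$ from Lemma~\ref{lem:approx}(a), and put $\delta=\min\{\xi,\gamma\}$.

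Suppose some code has fidelity greater than $2^{-\delta n}$. Let $\ket{\chi_j}^{A_jL_j}$ purify $\sigma_j$, with $|A_j|=|L_j|$. Let $V_j\colon B_j^n\to L_jJ_j$ extend the $j$th decoder, and define $Z_j\colon J_j\to A_jB_j^n$ as in Section~\ref{sec:split}. With $Z=\bigotimes_jZ_j$, the best fidelity for these decoders is $\|\Pn Z\|^2$. So there is a unit vector $\theta$ on $J_1\cdots J_kE^n$ such that $v=Z\theta$ satisfies
\[f:=\|\Pn v\|^2>2^{-\delta n}.\]
Put $w=\sum_\alpha a_\alpha O_\alpha v$. Then
\begin{equation}\label{eq:close}
\|w-\Pn v\|\leq2^{-\gamma n}\leq2^{-\gamma n/2}\sqrt f,
\end{equation}
and $\|w\|^2\geq f/4$ for large $n$.

Fix $j$, and let $W$ consist of all the systems of $v$ other than $A_jB_j^n$. We can write $v=V_j^\dagger(\ket{\chi_j}\ox\theta_j)$, where $\theta_j$ is a vector on $J_jW$ of norm at most one. Since $V_jV_j^\dagger\leq1$,
\[\tr_{B_j^n}\proj v\leq\chi_j^{A_j}\ox\tau\leq\|\sigma_j\|\,1^{A_j}\ox\tau,\]
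where $\tau=\tr_{J_j}\proj{\theta_j}$ has trace at most one. A product unitary acts trivially on $A_j$ and factors between $B_j^n$ and $W$. So the last bound also holds for $O_\alpha v$, with a unitary conjugate of $\tau$. By the Cauchy--Schwarz inequality,
\[\proj w\leq\Big(\sum_\alpha|a_\alpha|\Big)\sum_\alpha|a_\alpha|\,O_\alpha\proj vO_\alpha^\dagger.\]
The $A_jW$ marginal of the unit vector $\hat w=w/\|w\|$ is therefore at most
\[\frac4f\,2^{2\xi n}\|\sigma_j\|\,1\ox\tau'\leq4\cdot2^{-n(Q_j-4\xi)}\,1\ox\tau'\]
for some $\tau'\geq0$ of trace at most one. By (\ref{eq:dom}), $H(A_j|W)_{\hat w}\geq n(Q_j-4\xi)-2$.

The unit vector $\Psi=\Pn v/\sqrt f$ equals $U^{\ox n}\ket\psi$ for a pure input $\psi$, which does not depend on $j$. By (\ref{eq:close}), $\|\Psi-\hat w\|\leq2\cdot2^{-\gamma n/2}$. Since $\log|A_j|\leq\kappa n$, inequality (\ref{eq:afw}) gives
\[I(A_j\,\rangle B_j^n)_\Psi=H(A_j|W)_\Psi\geq n(Q_j-5\xi)\]
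for every $j$ once $n$ is large. This contradicts the choice of $\xi$. \qed

\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{theo:main}} (Strong converse).
Let $(Q_j)\notin\CE(\CN)$. The shares of $\phi^{(n)}$ have dimension at most $2^{\kappa n}$ for some constant $\kappa$. Take $\xi$ from Lemma~\ref{lem:product}.

Let $\Pi_j$ be the spectral projector of the $j$th marginal of $\phi^{(n)}$ onto the eigenvalues at most $2^{-n(Q_j-\xi/2)}$. When this marginal is measured in a product eigenbasis, the negative logarithm of the observed eigenvalue is a sum of $O(n)$ independent bounded variables, with mean $nQ_j-O(1)$. By Hoeffding's inequality there is $\beta>0$ such that each $1-\Pi_j$ has probability at most $2^{-\beta n}$ for large $n$. Hence $\ket{\tilde\phi}=(\Pi_1\ox\cdots\ox\Pi_k)\ket{\phi^{(n)}}$ satisfies
\[\big\|\ket{\tilde\phi}-\ket{\phi^{(n)}}\big\|^2\leq k2^{-\beta n}.\]
Projecting the other shares can only decrease the $j$th marginal in the operator order. So the $j$th marginal of $\tilde\phi$ has norm at most $2^{-n(Q_j-\xi/2)}$. If $\sigma$ is the receivers' marginal of $\tilde\phi$ after normalization, then $\|\sigma_j\|\leq2^{-n(Q_j-\xi)}$ for large $n$.

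By Lemma~\ref{lem:product}, $F_n(\sigma_1\ox\cdots\ox\sigma_k)$ is exponentially small. Applying Lemma~\ref{lem:small} along the chain (\ref{eq:chain}), for $j=k-1,\dots,1$, shows that $F_n(\sigma)$ is exponentially small. The triangle inequality for the seminorm $u\mapsto\|\omega^{1/2}u\|$, where $\omega$ is the output of a code, gives
\[\sqrt{F_n(\phi^{(n)})}\leq\sqrt{F_n(\sigma)}+\sqrt k\,2^{-\beta n/2}.\]
Thus $F_n(\phi^{(n)})\leq2^{-3\delta n}$ for some $\delta>0$ and all large $n$. Lemma~\ref{lem:guess} now gives the bound for protocols with budget $\delta n$. Finally, the set of rates with $(Q_j)\in\CE(\CN)$ is closed, so it equals $\CR(\CN)$. \qed

\vspace{.05in}
\noindent{\bf Proof of Theorem~\ref{theo:robust}} (Arbitrary channels).
By (\ref{eq:pairwise}),
\[R^\pair_\phi(\CN)=\sup_{n,\psi}\ \min_{j:H_j>0}\frac{\max\{0,I(A_j\,\rangle B_j^n)\}}{nH_j}.\]
Continuity follows from the telescoping argument of Leung and Smith \cite{ls}. Let $\frac12\|\CM-\CN\|_\diamond\leq\ep$, and replace the $n$ uses of $\CN$ by $\CM$ one at a time. Two consecutive states on $A_jB_j^n$ differ by at most $2\ep$ in trace norm, and they agree when the output of the replaced use is traced out. Their entropies thus differ by at most the right side of (\ref{eq:afw}), with $|B_j|$ in place of $|A|$. The same holds without $A_j$. So the change in $\frac1nI(A_j\,\rangle B_j^n)$ tends to zero with $\ep$, uniformly in $n$ and $\psi$.

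The coding theorem gives $R_\phi\geq R_\phi^\pair$ for all channels. Theorem~\ref{theo:main} and Proposition~\ref{prop:generic} give equality on a dense set. With continuity, these facts prove the formula for the limit inferior. Any lower semicontinuous function below $R_\phi$ is at most this limit inferior.

For the isometry $\ket x\mapsto\ket x^{\ox k}$ on a qubit, $R_\GHZ\geq1$. Each receiver's channel is entanglement breaking, so $R^\pair_\GHZ=0$. Hence $R_\GHZ$ is not lower semicontinuous there, whereas every supremum of continuous functions is. \qed

\section{GHZ rates for special channels}\label{sec:special}
In \cite[Theorem 6]{yhd}, a single-letter tradeoff between GHZ and EPR rates is found when Charlie holds the entire environment of a generalized dephasing channel to Bob. Charlie's channel is then entanglement breaking. If his output is depolarized with any positive probability, Proposition~\ref{prop:generic} and Theorem~\ref{theo:main} show that the GHZ rate must be zero.

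Theorem~\ref{theo:main} can also settle channels that are not locally determined, by applying it to a channel with a larger input. A \emph{dephased copying channel} is one with an isometric extension
\begin{equation}\label{eq:copy}
U\ket x=\ket x^{B_1}\cdots\ket x^{B_k}\ket{e_x}^E,
\end{equation}
where $x$ runs over a finite alphabet and the $\ket{e_x}$ are unit vectors. Put two letters in the same \emph{class} if their vectors $\ket{e_x}$ agree up to a phase.

\begin{theo}\label{theo:copy}
For $k\geq2$, the GHZ capacity of (\ref{eq:copy}) is $\log m$, where $m$ is the size of the largest class.
\end{theo}

For instance, copy a qubit to Bob and Charlie and flip its phase with probability $p$. The capacity is one at $p=0$ and zero for $0<p<1$. This example also shows that some limit on the budget is needed in Theorem~\ref{theo:main}. If Charlie may send Bob slightly more than $h(p)$ bits per channel use, multiparty hashing \cite{ms} identifies the phase errors and yields GHZ states at rates approaching $1-h(p)$.

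Since Theorem~\ref{theo:oneshot} involves no dimensions, its proof also applies to optical channels. A \emph{lossy beam splitter} acts on the coherent states of one bosonic mode by
\begin{equation}\label{eq:bs}
U\ket\alpha=\ket{\sqrt{\eta_B}\,\alpha}^B\ket{\sqrt{\eta_C}\,\alpha}^C\ket{\sqrt{\eta_E}\,\alpha}^E,
\end{equation}
where $\eta_B+\eta_C+\eta_E=1$. If $\eta_E=0$ and $\eta_B,\eta_C>0$, the achievable GHZ rates are unbounded. Indeed, each receiver can distinguish any finite set of sufficiently well separated input photon numbers almost perfectly, so (\ref{eq:yhd}) is arbitrarily large on finite-dimensional restrictions of the input.

\begin{theo}\label{theo:boson}
Let $\eta_E>0$ in (\ref{eq:bs}). For any blocklength and any input energy, every unassisted code for a single GHZ state, or for a single EPR pair between Bob and Charlie, has fidelity at most
\[1-\frac{1-c}{120},\qquad\text{where }c=\sqrt{\frac{\eta_B\eta_C}{(1-\eta_B)(1-\eta_C)}}<1.\]
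\end{theo}

\subsection{Dephased copying channels}
\noindent{\bf Proof of Theorem~\ref{theo:copy}} (Coding theorem and converse).
After a diagonal unitary on the input, we may assume that $\ket{e_x}$ depends only on the class of $x$. On a class of size $m$ the channel is a noiseless copying isometry, so the rate $\log m$ is achievable.

For the converse, let $\widehat\CN$ have an input spanned by the tuples $(x_1,\dots,x_k)$ whose entries lie in a common class, and the isometric extension
\[\widehat U\ket{x_1,\dots,x_k}=\ket{x_1}^{B_1}\cdots\ket{x_k}^{B_k}\ket{e_{x_1}}^E.\]
The original channel is its restriction to constant tuples, so it suffices to bound $R_\GHZ(\widehat\CN)$.

Single out any receiver of $\widehat\CN$. The range of $P_B$ is spanned by the vectors $\ket x^B\ket{\mathbf y}^C\ket{e_x}$, with $x$ and the tuple $\mathbf y$ arbitrary. The range of $P_C$ is spanned by the vectors $\ket x^B\ket{\mathbf y}^C\ket{e_{y_1}}$, with $x$ arbitrary and $\mathbf y$ within one class. Both are direct sums over $(x,\mathbf y)$. Their summands intersect nontrivially exactly when $x$ and all entries of $\mathbf y$ lie in one class. So $\widehat\CN$ is locally determined.

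The second receiver's output records the class of the first receiver's letter. After it is traced out, the state of $A_1B_1^n$ is block diagonal in the sequence of classes. Each block has dimension at most $m^n$ on $B_1^n$, and the coherent information is the average of its values on the blocks. Thus $I(A_1\,\rangle B_1^n)\leq n\log m$, and Theorem~\ref{theo:main} completes the proof. \qed

\subsection{Lossy beam splitters}
\noindent{\bf Proof of Theorem~\ref{theo:boson}} (Converse).
The proofs of Lemma~\ref{lem:two} and (\ref{eq:step}) use only the following properties: $P_B$ and $P_C$ are projectors acting on $BE$ and $CE$, their ranges contain $S$, and $\|P_CP_B-P\|\leq c<1$. We construct such projectors.

The output space is the Fock space over $\mathbb C^3$, with modes $u_B,u_C,u_E$. Let $\Gamma(X)=\bigoplus_{r\geq0}X^{\ox r}$ denote the second quantization of a contraction $X$, restricted to symmetric tensors. Then $P=\Gamma(\proj u)$, where
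\[u=\sqrt{\eta_B}\,u_B+\sqrt{\eta_C}\,u_C+\sqrt{\eta_E}\,u_E.\]
Let $p_B$ project onto $\spn\{u,u_C\}$, and $p_C$ onto $\spn\{u,u_B\}$. The projector $P_B=\Gamma(p_B)$ acts as the identity on $C$, the projector $P_C=\Gamma(p_C)$ acts as the identity on $B$, and both ranges contain $S$.

The components of $u_C$ and $u_B$ orthogonal to $u$ have squared norms $1-\eta_C$ and $1-\eta_B$, and inner product $-\sqrt{\eta_B\eta_C}$. Hence $p_Cp_B=\proj u\oplus X$ with $\|X\|=c$. Factoring the Fock space over $\mathbb Cu$ and $u^\perp$ gives $P_CP_B=1\ox\Gamma(X)$. Subtracting $P$ removes the term $r=0$, so $\|P_CP_B-P\|\leq c$. Also $c<1$, because $(1-\eta_B)(1-\eta_C)-\eta_B\eta_C=\eta_E$.

For either target, $\sigma_B$ and $\sigma_C$ are maximally mixed qubits. The split target therefore consists of an EPR pair $\Phi$ between Alice and each receiver. We may assume $\eta_B\leq1/2$. The light that does not reach Bob can then be combined and attenuated to give a second output with the same marginal channel as his. Applying his decoder to both outputs gives a state of three qubits $ALL'$ with equal marginals on $AL$ and $AL'$, where $A$ is Alice's half of the pair. Consequently
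\[F_n(\sigma_B\ox\sigma_C)\leq\tfrac12\big\|\Phi^{AL}+\Phi^{AL'}\big\|=\tfrac34.\]
Substituting this into (\ref{eq:step}) proves the theorem. \qed

\appendices
\section{Proof of the approximations in Lemma~\ref{lem:approx}}
Let $D=|B_1\cdots B_kE|$. The tensor products of Weyl operators on $B_1,\dots,B_k$ and $E$ form an orthogonal unitary basis $\{W_1,\dots,W_{D^2}\}$ for the operators on one channel use. This basis contains the identity. A string of $n$ basis elements is a product unitary, and its \emph{weight} is the number of factors other than the identity.

For (a), let $K=\sum_{i=1}^n(1-P_i)$, where $P_i$ acts on the $i$th use. The spectrum of $K$ lies in $\{0,\dots,n\}$, and $\Pn$ projects onto its kernel. We use a standard polynomial approximation of the AND function \cite{kls,bcwz}. Choose $0<\lambda<1/4$ with $h(2\lambda)+4\lambda\log D\leq\xi$. Then choose $0<\mu<\lambda$ with $\mu\ln(e/\mu)<\lambda\sqrt\mu$. Put $\ell=\lfloor\lambda n\rfloor$, $m=\lfloor\mu n\rfloor$ and
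\[q(x)=\prod_{i=1}^m\Big(1-\frac xi\Big)\cdot\frac{\mathsf T_\ell\big(\frac{n+m-2x}{n-m}\big)}{\mathsf T_\ell\big(\frac{n+m}{n-m}\big)},\]
where $\mathsf T_\ell$ is the Chebyshev polynomial of degree $\ell$. Then $q(0)=1$, and $q$ vanishes at $1,\dots,m$. For an integer $m<x\leq n$, the product has absolute value $\binom{x-1}{m}\leq(en/m)^m$, and the numerator has absolute value at most one. The denominator is at least
\[\frac12\left(\frac{1+\sqrt{m/n}}{1-\sqrt{m/n}}\right)^{\ell}\geq\frac12e^{2\ell\sqrt{m/n}}.\]
By the choice of $\mu$, for large $n$ we obtain
\[\|q(K)-\Pn\|\leq e^{-\lambda\sqrt\mu\,n},\qquad\|q(K)\|\leq1.\]
Since $q$ has degree at most $2\lambda n$, the expansion of $q(K)$ contains only strings of weight at most $2\lambda n$. There are at most $2^{nh(2\lambda)}D^{4\lambda n}\leq2^{\xi n}$ such strings. The coefficient of a string $O$ is $D^{-n}\tr O^\dagger q(K)$, which has absolute value at most one. This proves (a).

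For (b), the operators $W_aPW_b$ span all operators on one channel use, because $P\neq0$. So we can write $T=\sum_{a,b}t_{ab}W_aPW_b$. Let $M=\max\{1,\sum_{a,b}|t_{ab}|\}$, and choose $0<\lambda<1/2$ with $h(\lambda)+\lambda\log M\leq\xi$. Discard from (\ref{eq:expand}) the terms with $|I|>\lambda n$. As that sum is block diagonal, the error is at most $c_j^{\lambda n}$. At most $2^{nh(\lambda)}$ terms remain. Expanding the factors $T$ writes each of them as a combination of operators $O\Pn O'$, with coefficients of total absolute value at most $M^{\lambda n}$. This proves (b). We take for $\gamma$ any positive number small enough for both error bounds. \qed

\end{document}
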